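# Sharp Worst-Case Rates for the Kaczmarz Method with Simple Random Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kaczmarz method solves a consistent linear system by projecting onto one equation at a time. Jiang, Wu and Jiang [arXiv:2011.14693] studied a variant that projects onto the farthest of $s$ randomly sampled hyperplanes (PRKS), together with its fully greedy case $s=m$ (PRK). Let $\kappa$ be the scaled condition number. For $m$ unit rows, the best known convergence factor in terms of $m$ and $\kappa$ is $1-\frac{m}{m-1}\kappa^{-2}$, whose advantage over plain random selection vanishes as $m$ grows. We improve this factor in three ways. First, we find the exact worst-case rate of PRK on real systems as a function of $\kappa$, for every $\kappa^2\ge3$. Second, we prove that for every real matrix with unit rows and every $s\ge2$, PRKS has factor at most $1-(1+\frac1{160s})\kappa^{-2}$. For tall ill-conditioned matrices, real or complex, the coefficient of $\kappa^{-2}$ improves to nearly $2s/(2s-1)$. Third, for all large $s$ we construct systems on which the factor is at least $1-(1+\frac{50}{s})\kappa^{-2}$. The worst-case gain from sampling therefore has exact order $1/s$.

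## 1. Introduction

Consider a consistent linear system
$$Ax=b,\qquad A\in\mathbb C^{m\times n}. \tag{1.1}$$
At step $k$, the Kaczmarz method [12] chooses a working row $A_{(i_k)}$ and sets
$$x_{k+1}=x_k+\frac{b_{i_k}-A_{(i_k)}x_k}{\|A_{(i_k)}\|^2}\,A_{(i_k)}^H. \tag{1.2}$$
Let $\lambda$ be the smallest nonzero eigenvalue of $A^HA$, and put $\mu=\kappa^{-2}=\lambda/\|A\|_F^2$. Strohmer and Vershynin [16] showed that a random choice of rows reduces the mean squared error by the factor $1-\mu$ per step.

Much subsequent work uses the residual to choose better rows. Projection onto the farthest hyperplane goes back to [1, 14], and its rate was studied in [6, 7, 15]. Bai and Wu [3] introduced a greedy randomized rule. De Loera, Haddock and Needell [5] applied the greedy rule within a random sample, and Haddock and Ma [9] refined their analysis. Jiang, Wu and Jiang [11] studied the farthest-hyperplane rule under the name partially randomized Kaczmarz method (PRK), and its sampled version under the name PRKS. Groß [8] observed numerically that even two samples help.

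For unit rows, however, the resulting guarantees in terms of $m$ and $\mu$ improve the coefficient of $\mu$ only from $1$ to $1+1/(m-1)$. They leave open whether sampling gives a gain that is uniform over all matrices. We show that it does for real matrices, and we determine the order of the gain.

Our main result, Theorem 3.7, gives the coefficient $1+1/(160s)$ for every sample size $s\ge2$, with a prefactor below $1.025$. It needs no assumption on the accuracy of sample means. Theorem 4.2 shows that the order $1/s$ is optimal. We also obtain larger explicit constants for ill-conditioned systems, and two closed-form rates that PRK attains exactly.

Section 2 recalls the algorithms and the known bounds. Section 3 proves the new bounds, first for PRK and then for PRKS. Section 4 constructs the matching examples, and Section 5 concludes.

## 2. The randomized Kaczmarz method and its greedy and sampled variants

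Throughout, $A$ has no zero row and has rank at least two, so $\mu\le1/2$. Let $x$ be the solution nearest to $x_0$, and put
$$e_k=x_k-x,\qquad a_j=A_{(j)}^H/\|A_{(j)}\|,\qquad r_{k,j}=a_j^He_k .$$
The errors stay in the range of $A^H$, so we may assume that $A$ has full column rank. By (1.2),
$$e_{k+1}=e_k-r_{k,i_k}a_{i_k},\qquad r_{k+1,i_k}=0,\qquad \|e_{k+1}\|^2=\|e_k\|^2-|r_{k,i_k}|^2. \tag{2.1}$$
We call the system real if $A$, $b$ and $x_0$ are real.

**Theorem 2.1** [16]. *If row $j$ is chosen with probability $\|A_{(j)}\|^2/\|A\|_F^2$, independently at each step, then $\mathbb E\|e_k\|^2\le(1-\mu)^k\|e_0\|^2$.*

**Algorithm 1. PRKS, and PRK when $s=m$** [5, 11]

**Input:** $A$, $b$, $x_0$, and a sample size $s=\eta m$.
**Output:** the iterates $x_k$.

For $k=0,1,\dots$:

1. Draw a uniformly random $s$-element subset $\Omega_k$ of $\{1,\dots,m\}$, independently of the past.
2. Let $i_k\in\Omega_k$ maximize $|b_j-A_{(j)}x_k|/\|A_{(j)}\|$, taking the smallest index in a tie.
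3. Apply (1.2).

The iterates do not change when the equations are rescaled. We therefore normalize the rows when discussing PRKS. The version in [11] also screens samples by a Z-test on their row norms, which has nothing to reject when all norms are equal.

Let $\gamma$ and $\xi$ be $\|A\|_F^2$ minus the smallest and the second smallest squared row norm, respectively. Du and Gao [6] obtained the factor $1-\lambda/\gamma$ for PRK. Theorem 3.2 of [11] gives the two-step factor $(1-\lambda/\gamma)(1-\lambda/\xi)$. The main theorem of [11], its Theorem 3.4, gives the same expression for PRKS with each $\lambda$ multiplied by $(1-\varepsilon)/(1+\widetilde\varepsilon)$. Here $\varepsilon,\widetilde\varepsilon$ are relative errors of sample means, which are assumed to be small. For unit rows, the case $\varepsilon=\widetilde\varepsilon=0$ of that bound follows unconditionally from the analysis in [5].

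**Theorem 2.2** [5]. *For unit rows and $s\ge2$, every step of Algorithm 1 after the first multiplies the mean squared error by at most*
$$1-\frac{\lambda}{m-1}=1-\Big(1+\frac1{m-1}\Big)\mu. \tag{2.2}$$

Other one-step estimates use the dynamic range of the current residual [9] or an $\ell_\infty$ condition number [7, 15]. They can be better for particular matrices, but a one-step contraction factor cannot give a uniform gain. To see this, let $A$ consist of copies of $I_n$, so that $\mu=1/n$, and let the error be $(0,1,\dots,1)^T$. Every projection leaves at least the fraction $1-1/(n-1)$ of the squared error.

The obstruction is a residual whose entries have nearly equal magnitudes. Our proofs show that such a residual cannot persist.

## 3. Improved convergence rates

### 3.1. The partially randomized Kaczmarz method

In this subsection the row norms are arbitrary. We first show that a slow step forces the next step to be fast.

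**Lemma 3.1.** *Apply PRK to a real system and suppose $e_{k+2}\ne0$. Define $\theta,\theta'\in(0,\pi/2)$ by $\cos\theta=\|e_{k+1}\|/\|e_k\|$ and $\cos\theta'=\|e_{k+2}\|/\|e_{k+1}\|$. Then*
$$\cot\theta\le(\mu^{-1}-2)\tan\theta'+\tan(\theta'/2). \tag{3.1}$$

*Proof.* Write $e_k/\|e_k\|=u\cos\theta+v\sin\theta$, where $u=e_{k+1}/\|e_{k+1}\|$ and $v=\pm a_{i_k}$ are orthonormal. By the greedy rule, each point $(p,q)=(a_j^Tu,a_j^Tv)$ satisfies
$$p^2+q^2\le1,\qquad |p|\le\sin\theta',\qquad |p\cot\theta+q|\le1. \tag{3.2}$$
Put $\omega=(\cot\theta-\tan(\theta'/2))/\sin\theta'$. The assertion is that $2+\omega\cos\theta'\le\mu^{-1}$, so we may assume $\omega>0$.

The quadratic form
$$Q(p,q)=p^2+q^2+\omega p\,(p\cos\theta'+q\sin\theta')$$
has eigenvalues $1+\omega(\cos\theta'\pm1)/2$. For the row $i_{k+1}$ we have, up to sign, $p=\sin\theta'$ and $q\ge-\cos\theta'$. The last inequality in (3.2) then gives $\cot\theta\tan(\theta'/2)\le1$. Hence $\omega(1-\cos\theta')\le1$, and $Q$ is positive definite.

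We claim that $Q\le1$ on the set (3.2). By symmetry take $p\ge0$. If $p\cos\theta'+q\sin\theta'\le0$, then $Q\le p^2+q^2\le1$. Otherwise $(p,q)$ lies in the convex hull of
$$(0,0),\quad(0,1),\quad(\sin\theta',-\cos\theta'),\quad(\sin\theta',\,1-\sin\theta'\cot\theta).$$
At these points $Q$ equals $0,1,1,1$, so the claim follows by convexity.

Average $Q\le1$ over the rows with weights $\|A_{(j)}\|^2/\|A\|_F^2$. The second moment matrix of $(p,q)$ is at least $\mu I_2$. Thus $\mu\operatorname{tr}Q=\mu(2+\omega\cos\theta')\le1$. ∎

**Theorem 3.2.** *For a real system, PRK satisfies*
$$\|e_k\|\le\rho_1^{\,k-1}\|e_0\|\quad(k\ge1),\qquad \rho_1=\frac{\mu+\sqrt{\mu^2-8\mu+4}}2 .$$

*Proof.* We have $\rho_1\in[1/2,1)$ and $\mu=(1-\rho_1^2)/(2-\rho_1)$. Hence (3.1) is an equality at $\theta=\theta'=\arccos\rho_1$.

Let $c=\cos\theta$ and $c'=\cos\theta'$, and suppose $c>\rho_1$. The right side of (3.1) increases with $\theta'$, so $c'<\rho_1$. Since $\sin\theta\sin\theta'\le1-cc'$,
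$$\frac{cc'}{1-cc'}\le\cot\theta\cot\theta'\le\mu^{-1}-2+\frac{c'}{1+c'}\le\mu^{-1}-2+\frac{\rho_1}{1+\rho_1}=\frac{\rho_1^2}{1-\rho_1^2}.$$
Thus $cc'\le\rho_1^2$.

If $e_k\ne0$, the first $k$ contraction ratios therefore split into single ratios at most $\rho_1$, consecutive pairs with product at most $\rho_1^2$, and possibly one final ratio at most $1$. ∎

**Remark 3.1.** We have $\rho_1^2=1-(2-\rho_1)\mu$. Put
$$\lambda_*=2-\frac1{m-1}.$$
For unit rows, $\rho_1^2$ is smaller than (2.2) exactly when $\lambda>\lambda_*$. The next theorem covers $\lambda<\lambda_*$.

### 3.2. A two-step estimate for simple random sampling

For the rest of Section 3 the rows have unit norm, so $\mu=\lambda/m$, and $2\le s\le m$.

**Lemma 3.3.** *Let $U_1,\dots,U_m\ge0$ with $U_{j_0}=0$, and let $j_1\ne j_0$. Put $\bar U=\mathbb E\max_{j\in\Omega}U_j$, where $\Omega$ is a simple random sample of size $s$. Then*
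$$\sum_jU_j\le(m-1)\bar U,\qquad 2\sum_jU_j-U_{j_1}\le(2m-3)\bar U .$$

*Proof.* Since $\bar U$ increases with $s$, take $s=2$. The case $m=2$ is immediate, so let $m\ge3$ and $T=\sum_{j\ne j_0,j_1}U_j$.

On pairs containing $j_0$ the maximum is the other entry. On the other pairs $\{j,j_1\}$ it is at least $\alpha U_j+(1-\alpha)U_{j_1}$, for any $\alpha\in[0,1]$. On the remaining pairs it is at least the average. Summing gives
$$\binom m2\bar U\ge\Big(\frac{m-1}2+\alpha\Big)T+\big(1+(1-\alpha)(m-2)\big)U_{j_1}.$$
The choices $\alpha=\frac12$ and $\alpha=\frac{3(m-1)}{2(2m-3)}$ give the two assertions. ∎

**Theorem 3.4.** *For a real or complex system, PRKS satisfies*
$$\mathbb E\|e_k\|^2\le\rho_2^{\,2(k-2)}\|e_0\|^2\quad(k\ge2),\qquad\rho_2=1-\frac\lambda{2m-3}.$$

*Proof.* Write $\rho=\rho_2\in[0,1)$ and $E_k=\mathbb E\|e_k\|^2$, and let $k\ge1$. We may assume $i_k\ne i_{k-1}$. Indeed, equality means that all sampled residuals vanish, and then any other sampled index gives the same iterate.

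Set $y=\rho e_k+e_{k+1}$. By (2.1),
$$\|y\|^2=\rho^2\|e_k\|^2+(1+2\rho)\|e_{k+1}\|^2.$$
In $Ay=\rho r_k+r_{k+1}$, one summand vanishes at each of the positions $i_{k-1}$ and $i_k$. Using $|p+q|^2\le2|p|^2+2|q|^2$ at the other positions, we obtain
$$\lambda\|y\|^2\le\|Ay\|^2\le\rho^2\big(2\|r_k\|^2-|r_{k,i_k}|^2\big)+\big(2\|r_{k+1}\|^2-|r_{k+1,i_{k-1}}|^2\big).$$
Apply the first inequality of Lemma 3.3 to $r_k$ and the second to $r_{k+1}$, each conditionally on the past. This gives
$$\lambda\big[\rho^2E_k+(1+2\rho)E_{k+1}\big]\le(2m-3)\big[\rho^2(E_k-E_{k+1})+E_{k+1}-E_{k+2}\big].$$
Since $\lambda=(2m-3)(1-\rho)$, this is equivalent to
$$E_{k+2}+\rho E_{k+1}\le\rho^2(E_{k+1}+\rho E_k).$$
The sequence $E_k$ is nonincreasing. Hence, for $k\ge2$,
$$(1+\rho)E_k\le E_k+\rho E_{k-1}\le\rho^{2(k-2)}(1+\rho)E_0. \qquad ∎$$

**Remark 3.2.** The factor $\rho_2^2$ is smaller than (2.2) exactly when $\lambda<\lambda_*$. For PRK on real unit rows, Theorems 3.2 and 3.4 thus improve (2.2) whenever $\lambda\ne\lambda_*$. At $\lambda=\lambda_*$, Theorem 4.1 shows that (2.2) is attained.

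### 3.3. A gain that does not depend on the number of rows

We now replace the squared error by other potentials. For $f\in\mathbb C^m$ write $\langle f\rangle=\frac1m\sum_jf_j$. Functions and products of vectors are taken entrywise, and $t_+=\max(t,0)$. Put $M=A^HA/m$. For a current error $e$, define
$$\tau^2=\mu\|e\|^2,\qquad r_j=a_j^He,\qquad z_j=\mu\,a_j^HM^{-1}e,\qquad G_{ji}=\mu\,a_j^HM^{-1}a_i .$$
Let $\Pi$ be the orthogonal projector onto the range of $A$. Then $G=\lambda\Pi$, $\Pi r=r$ and $\Pi z=z$. Since $M\succeq\mu I$,
$$\langle\bar rz\rangle=\tau^2,\qquad\langle|z|^2\rangle\le\tau^2\le\langle|r|^2\rangle, \tag{3.3}$$
$$|G_{ji}|\le1,\qquad\langle|G_{\cdot i}|^2\rangle=\mu G_{ii},\qquad\langle\overline{G_{\cdot i}}\,f\rangle=\mu(\Pi f)_i . \tag{3.4}$$
Let $I$ be the next working row, and mark quantities after the step by a prime. Then
$$\tau'^2=\tau^2-\mu|r_I|^2,\qquad z'=z-r_IG_{\cdot I}. \tag{3.5}$$
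Expectations in one-step calculations are conditional on $e$.

We begin with a quadratic potential. Norms weighted by $M^{-1}$ are familiar in the analysis of nonadaptive sampling [2, 13], and Chebyshev's sum inequality was applied to the selection probabilities in [5]. The relevant parameter is
$$\ell=\max_iG_{ii}=\lambda\max_i\Pi_{ii}\le\min(1,\lambda).$$

**Theorem 3.5.** *For a real or complex system, PRKS satisfies*
$$\mathbb E\|e_k\|^2\le\frac s{s-1}\big(1-(1+\delta)\mu\big)^k\|e_0\|^2,$$
*where $\eta=s/m$ and*
$$\delta=\max\left\{\frac{(1-\ell)^2}{4s-2},\ \frac1{s+\ell}\Big(\frac{s(1-\eta)}{2s-1}-\ell\Big)\right\}.$$

*Proof.* Let $w_j=m\,\mathbb P(I=j)$ and $\chi=\langle w^2\rangle$. Then $0\le w_j\le s$ and $\langle w\rangle=1$, so $\chi\le s$. The entries of $w$ form a fixed list, arranged in the same order as those of $|r|$. In particular, $\chi$ does not depend on $e$.

For $\beta\ge s-1$, put $V=\langle|z|^2\rangle+(\beta+\ell)\tau^2$. By (3.4), (3.5) and $\mathbb E|r_I|^2\ge\langle|r|^2\rangle$,
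$$\mathbb EV'\le V-\mu\big(2\operatorname{Re}\langle w\bar rz\rangle+\beta\langle|r|^2\rangle\big).$$
The vectors $(\beta+1-w)^2$ and $|r|^2$ are oppositely ordered. Chebyshev's sum inequality therefore gives
$$\langle(\beta+1-w)^2|r|^2\rangle\le\sigma^2\langle|r|^2\rangle,\qquad\sigma^2=\beta^2+\chi-1 .$$
Write $w=(\beta+1)-(\beta+1-w)$. By (3.3) and the Cauchy–Schwarz inequality,
$$2\operatorname{Re}\langle w\bar rz\rangle\ge2(\beta+1)\tau^2-2\sigma\tau\langle|r|^2\rangle^{1/2}\ge\Big(\beta+2-\frac{\chi-1}\beta\Big)\tau^2-\beta\langle|r|^2\rangle.$$
Since $(\beta+\ell)\tau^2\le V\le(1+\beta+\ell)\tau^2$, we obtain
$$\mathbb EV'\le\big(1-(1+\delta_\beta)\mu\big)V,\qquad\delta_\beta=\frac{1-\ell-(\chi-1)/\beta}{1+\ell+\beta}.$$
Iteration gives the stated bound with $\delta_\beta$ in place of $\delta$.

If $\ell<1$, the choice $\beta=2(s-1)/(1-\ell)$ gives $\delta_\beta\ge(1-\ell)^2/(4s-2)$. If $\ell=1$, let $\beta\to\infty$.

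For the second expression take $\beta=s-1$. The number $\chi/m$ is the probability that two independent samples select the same row. If $X$ is the size of their intersection, the min-wise identity [4] gives $\chi=m\,\mathbb E[X/(2s-X)]$. Now
$$\frac X{2s-X}\le\frac X{2s-1}+\frac{X(X-1)}{s(2s-1)},\qquad\mathbb EX=\frac{s^2}m,\qquad\mathbb EX(X-1)=\frac{s^2(s-1)^2}{m(m-1)}.$$
It follows that $1-\frac{\chi-1}{s-1}\ge\frac{s(1-\eta)}{2s-1}$, as required. ∎

**Remark 3.3.** As $\ell,\eta\to0$, the coefficient $1+\delta$ tends to $2s/(2s-1)$. For two samples this is $4/3$, whereas the coefficient in (2.2) tends to $1$.

Theorem 3.5 gives no gain when $\ell=1$. To cover all real matrices, we use a smoothed $\ell_1$ norm of $z$. For $c>0$, let
$$\psi_c(t)=\min_{\omega\ge c}\frac12\Big(\frac{t^2}\omega+\omega\Big)=\begin{cases}t^2/(2c)+c/2,&|t|\le c,\\ |t|,&|t|\ge c.\end{cases}$$
This is a shifted Huber function [10], and it is nondecreasing in $c$. Put $\psi=\psi_{1/6}$, whose derivative is $\dot\psi(t)=\operatorname{sgn}(t)\min(1,6|t|)$.

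The next lemma says that if a step is slow, then $z$ is close to $r$ and both have nearly constant magnitude.

**Lemma 3.6.** *For a real system, normalize $\tau=1$ and put $g=\mathbb Er_I^2-1$. Then $g\ge0$ and*

1. $\mathbb E(1-r_I^2)_+\le g$ *and* $\mathbb E(r_I^2-1)_+\le2g$;
2. $\langle(1-|z|)_+^2\rangle\le g$;
3. $\langle(\dot\psi(z)-r)^2\rangle\le4g$.

*Proof.* The expected maximum over the sample is at least the expected maximum over two independent uniform indices. Apply Jensen's inequality to one of these indices and use $\langle r^2\rangle\ge1$. This gives $1+g\ge\langle\max(r^2,1)\rangle$.

Put $d_j=(r_j-z_j)^2+(1-r_j^2)_+$. By (3.3), $\langle(r-z)^2\rangle\le\langle r^2\rangle-1$. Therefore
$$\langle d\rangle\le\langle(r^2-1)_+\rangle\le g. \tag{3.6}$$

Comparing $I$ with a uniformly chosen member of the sample gives $\mathbb E(1-r_I^2)_+\le\langle(1-r^2)_+\rangle\le g$. Since $\mathbb E(r_I^2-1)_+=g+\mathbb E(1-r_I^2)_+$, assertion 1 follows.

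For assertion 2 we show that $(1-|z|)_+^2\le d$ entrywise. This is clear if $|z|\ge1$ or $|r|\ge1$. Otherwise
$$(1-|z|)^2-(|r|-|z|)^2=(1-|r|)(1+|r|-2|z|)\le1-r^2 .$$

By (3.6), assertion 3 follows from the entrywise inequality
$$(\dot\psi(z)-r)^2\le3d+(r^2-1)_+.$$
To prove it, assume by symmetry that $r\ge0$, and put $u=\min(1,6|z|)$.

- If $z\ge0$, then $u$ lies between $z$ and $1$. Thus $(u-r)^2\le\max\{(z-r)^2,|r^2-1|\}$.
- If $z<0$ and $r\ge1$, then $(r+u)^2\le(12/7)^2(r+u/6)^2\le3d$.
- If $z<0$ and $r<1$, then $(r+u)^2\le3+ru\le3(r+u/6)^2+3(1-r^2)\le3d$. ∎

We can now prove the main theorem.

**Theorem 3.7.** *Let the system be real with unit rows, let $2\le s\le m$, and put $s_*=\min(s,\kappa^2)$. Then for every $k\ge0$, PRKS satisfies*
$$\mathbb E\|e_k\|^2\le\Big(1+\frac1{22s_*}\Big)\left[1-\Big(1+\frac1{160s_*}\Big)\kappa^{-2}\right]^k\|e_0\|^2 .$$

*Proof.* Note that $s_*\ge2$. Put $\nu=\sqrt{1-\mu}\ge1/\sqrt2$, and define
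$$\Psi=\langle\psi_{\tau/6}(z)\rangle,\qquad V=\tau^2+\epsilon\,\tau\Psi,\qquad\epsilon=\frac1{32\nu s_*},$$
with $\Psi=0$ at $e=0$. Taking $\omega=\tau$ in the definition of $\psi_c$ shows that $0\le\Psi\le\tau$. Hence
$$\tau^2\le V\le(1+\epsilon)\tau^2,\qquad\epsilon\le\frac1{22s_*}<0.025. \tag{3.7}$$
The function $V$ is homogeneous of degree two in $e$. We may therefore take $\tau=1$ in the one-step estimate. Put $N^2=\mathbb Er_I^2=1+g$ and $y=\sqrt{s_*g}$.

For every real vector $f$,
$$\mathbb E(\Pi f)_I^2\le s_*\langle f^2\rangle,\qquad\mathbb E\langle G_{\cdot I}^2f^2\rangle\le s_*\mu\langle f^2\rangle. \tag{3.8}$$
With $s$ in place of $s_*$, these follow from $\mathbb P(I=i)\le s/m$, the symmetry of $G$, and (3.4). With $1/\mu$ in place of $s_*$, they hold for each value of $I$, by (3.4) and Cauchy–Schwarz.

*Step 1: expansion of $\Psi'$.* The second derivative of $\psi$ equals $6$ on $(-\frac16,\frac16)$ and vanishes outside. Thus
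$$\psi(t-h)\le\psi(t)-\dot\psi(t)h+3\Big(|h|-\big(|t|-\tfrac16\big)_+\Big)_+^2 .$$
Set $H=(|r_I|-1)_+$ and $B_j=(1-|z_j|)_+$. Since $\tau'\le1$ and $|G_{jI}|\le1$, (3.5) gives
$$\Psi'\le\langle\psi(z')\rangle\le\Psi-\mu r_I\big(\Pi\dot\psi(z)\big)_I+3\Big\langle G_{\cdot I}^2\big(\tfrac16+H+B\big)^2\Big\rangle. \tag{3.9}$$

*Step 2: the linear term.* Write $\Pi\dot\psi(z)=r+\Pi(\dot\psi(z)-r)$. By (3.8), Lemma 3.6(3) and $N\ge1$,
$$\mathbb E\,r_I\big(\Pi\dot\psi(z)\big)_I\ge N^2-2Ny=(N-y)^2-y^2\ge1-2y-y^2.$$

*Step 3: the remainder.* We have $(\frac16+H)^2\le\frac1{36}+(r_I^2-1)_+$. By Lemma 3.6(1), its expectation is at most $\frac1{36}+y^2$. Minkowski's inequality, (3.4), (3.8) and Lemma 3.6(2) then bound the expectation of the last term in (3.9) by
$$3\mu\Big(\sqrt{\tfrac1{36}+y^2}+y\Big)^2\le\mu\big(\tfrac1{12}+y+12y^2\big).$$
Together with Step 2, this yields
$$\mathbb E\Psi'\le\Psi-\mu\big(\tfrac{11}{12}-3y-13y^2\big). \tag{3.10}$$

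*Step 4: contraction of $V$.* By concavity of the square root,
$$\tau'\le\nu+\frac{\mu}{2\nu}(1-r_I^2)_+.$$
We also have $0\le\Psi'\le1$ and $g/(2\nu)\le\nu y^2$. Lemma 3.6(1) and (3.10) therefore give
$$\mathbb E\,\tau'\Psi'\le\nu\Big[\Psi-\mu\big(\tfrac{11}{12}-3y-14y^2\big)\Big].$$
Moreover, $(1-\nu)\Psi\le\mu/(1+\nu)\le(2-\sqrt2)\mu$, and $\frac{11}{12}-(2-\sqrt2)>0.33$. Hence
$$\mathbb E\,\tau'\Psi'\le(1-\mu)\Psi-\nu\mu\,(0.33-3y-14y^2).$$
Multiply by $\epsilon$ and add $\mathbb E\tau'^2=1-\mu-\mu y^2/s_*$. This gives
$$\mathbb EV'\le(1-\mu)V-\frac\mu{32s_*}\big(18y^2-3y+0.33\big).$$
The quadratic in parentheses is at least $0.205$, which is at least $V/5$ by (3.7). Thus
$$\mathbb EV'\le\Big[1-\Big(1+\frac1{160s_*}\Big)\mu\Big]V .$$
Iterating and applying (3.7) completes the proof. ∎

**Remark 3.4.** The new factor is smaller than (2.2) whenever $m>160\min(s,\kappa^2)+1$. For fixed $s$, its relative gain is bounded below independently of $m$, $n$ and $\kappa$.

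**Remark 3.5.** With uniform sampling, row normalization is needed for any unconditional bound of this type. Take the rows $(1,0)$, $(0,1)$ and $m-2$ tiny multiples of $(1,0)$. Then $\kappa^2$ is close to $2$, but the error $(0,1)^T$ has mean-square factor $1-s/m$.

**Remark 3.6.** The ridge regression algorithms of [11], run with exact row norms, are PRK and PRKS applied to a square regularized system. The results above apply to that system after row normalization. A nonsingular square matrix with unit rows has $\lambda\le1$, so for $m\ge3$ Theorem 3.4 always improves (2.2) in this setting.

## 4. Worst-case examples

In all examples $b=0$, so the iterates are the errors.

### 4.1. Examples for the partially randomized Kaczmarz method

**Theorem 4.1.** *The rates $\rho_1$ and $\rho_2$ are attained by PRK in the following cases.*

1. *For every $0<\mu\le1/3$, there are a real $4\times3$ matrix with $\kappa^{-2}=\mu$ and an $e_0\ne0$ such that $\|e_k\|=\rho_1^k\|e_0\|$ for all $k$.*
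2. *For every even $m\ge6$ and $0<\lambda\le\lambda_*$, there are a real $m\times3$ matrix with unit rows and this value of $\lambda$, and an $e_0\ne0$, such that $\|e_k\|=\rho_2^k\|e_0\|$ for all $k$.*

*Proof.* Let $0<\phi\le\pi/6$ and $\rho=\cos2\phi$. Use the unit directions
$$(\sin\phi,\ \pm\cos\phi,\ 0),\qquad\Big(2\sin\phi,\ 0,\ \pm\sqrt{1-4\sin^2\phi}\Big),$$
with the first pair listed first.

At the error $(\cos\phi,\pm\sin\phi,0)^T$, one direction of the first pair has residual zero. All other directions have residual $\sin2\phi$. PRK selects the other member of the first pair and produces $\rho\,(\cos\phi,\mp\sin\phi,0)^T$. Thus $\|e_k\|=\rho^k\|e_0\|$.

Give the first pair the fraction $p$ of $\|A\|_F^2$, with equal weights within each pair. Then
$$\frac{A^TA}{\|A\|_F^2}=\operatorname{diag}\Big(\frac{(4-3p)(1-\rho)}2,\ \frac{p(1+\rho)}2,\ (1-p)(2\rho-1)\Big).$$

For assertion 1, take $\rho=\rho_1$ and $p=2\mu/(1+\rho_1)$. The diagonal becomes $(\mu,\mu,1-2\mu)$.

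For assertion 2, take $\rho=\rho_2$. Use the first pair once and the second pair $(m-2)/2$ times. The eigenvalues of $A^TA$ are $\lambda$, $1+\rho_2$ and $(m-2)(2\rho_2-1)$. Since $\rho_2\ge1-1/(m-1)\ge4/5$, the last two are at least $\lambda_*$. ∎

The ties are inessential. Slightly decreasing the entry $2\sin\phi$ and renormalizing removes them, with an arbitrarily small change in $\mu$.

### 4.2. Examples for simple random sampling

We now build a system on which PRKS keeps creating error components and then removing them, with each step making almost the least possible progress.

**Theorem 4.2.** *For every sufficiently large $s$, there are a real matrix with unit rows and an initial error for which PRKS with sample size $s$ satisfies*
$$\liminf_{k\to\infty}\big(\mathbb E\|e_k\|^2\big)^{1/k}\ge1-\Big(1+\frac{50}s\Big)\mu .$$

*Proof.* All estimates below are for sufficiently large $s$.

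*Step 1: the matrix.* Set
$$m=2s^6,\quad h=2s^3,\quad q=8s^2,\quad D=\lfloor s/32\rfloor,\quad t=s^{-4},\quad t_0=(1-16/s)\,t .$$
Thus $hq/m=8/s$. Choose angles $\phi_1>\dots>\phi_D>0$ with $\sin\phi_1=t<\tan\phi_D$. In particular, $\sin\phi_D>(1-t^2)t$.

Take orthonormal vectors $v,u,f_1,\dots,f_{hD}$. Divide the indices of the $f_l$ into levels $1,\dots,D$ of $h$ indices each. Write $\phi(l)=\phi_d$ when $l$ is in level $d$. The rows are of three types.

1. For each $l$, there are $q$ copies of $p_l=v\sin\phi(l)+f_l\cos\phi(l)$.
2. For each $l$ in level $d$, there are $\lceil q/d^2\rceil$ copies of $f_l$.
3. The remaining $R$ rows are split equally between the two vectors
$$t_0v-\sum_l\beta_lf_l\pm\zeta u,\qquad\beta_l=\frac{q\sin\phi(l)\cos\phi(l)}{Rt_0},$$
where $\zeta>0$ makes them unit vectors.

There are at most $m/4$ rows of type 1 and at most $2hq=16m/s$ rows of type 2. Hence $R\ge0.7m$, and $R$ is even because $m$ and $h$ are even. Also $\beta_l\le1.5q/m$, and $\zeta\to1$ as $s\to\infty$.

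The choice of $\beta_l$ and the two signs make $A^TA$ block diagonal with respect to $v$, $u$ and $\operatorname{span}\{f_l\}$. The $v$ entry lies between $(1-16/s)mt_0^2$ and $mt^2=2s^{-2}$. The other blocks are at least $R\zeta^2$ and $q(1-t^2)I$. Therefore
$$(1-16/s)^3t^2\le\mu\le t^2,\qquad\text{so}\qquad t^2\le(1+49/s)\mu. \tag{4.1}$$

*Step 2: the dynamics.* Start from $e_0=v$, and consider errors of the form
$$e=\alpha v-\sum_{l\in S}\alpha_l\tan\phi(l)\,f_l,\qquad\alpha_l\ge\alpha>0 .$$
Call the indices in $S$ *open* and the others *closed*. Two kinds of steps preserve this form.

- Using $p_l$ with $l$ closed *opens* $l$. It replaces $\alpha$ by $\alpha\cos^2\phi(l)$ and sets $\alpha_l$ to this new value.
- Using $f_l$ with $l$ open *closes* $l$ and changes nothing else.

Let $n_d$ be the number of open indices in level $d$. Call the state *regular* if $n_d\le h/(2d^2)$ for all $d$ and $\alpha_l\le1.5\alpha$ for all open $l$. In a regular state $|S|\le\pi^2h/12<h$, and the absolute residuals are as follows.

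| Row | Absolute residual |
|---|---|
| $f_l$, $l$ open | $\alpha_l\tan\phi(l)>t\alpha$ |
| $p_l$, $l$ closed | $\alpha\sin\phi(l)\in\big((1-t^2)t\alpha,\ t\alpha\big]$ |
| type 3 | $t_0\alpha+\sum_{l\in S}\beta_l\alpha_l\tan\phi(l)\le(1-1/s)t\alpha$ |
| $p_l$, $l$ open | $(\alpha_l-\alpha)\sin\phi(l)\le t\alpha/2$ |
| $f_l$, $l$ closed | $0$ |

For type 3 we used that the sum is at most $1.5^2\cdot\frac8s\cdot\frac{\pi^2}{12}\,\alpha\tan\phi_1\le15t\alpha/s$.

Let $\mathcal C$ be the set of type 2 rows with open index. If the sample meets $\mathcal C$, the step closes an index. Otherwise, if the sample contains some $p_l$ with $l$ closed, the step opens an index of the lowest such level present.

*Step 3: transition probabilities in a regular state.* Let $P_0$ be the probability that the sample misses $\mathcal C$. Since $|\mathcal C|\le16m/s$, we have $P_0\ge e^{-17}$.

Every level has at least $4m/s$ type 1 rows with closed index. Hence
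$$\mathbb P(\text{opening in level }d)\le P_0e^{-4(d-1)}\le P_0d^{-4},\qquad\mathbb P(\text{neither opening nor closing})\le e^{-4D}. \tag{4.2}$$
The sample meets $\mathcal C$ in exactly one prescribed row with probability
$$\binom{m-|\mathcal C|}{s-1}\Big/\binom ms\ge P_0\,\frac sm.$$
Thus, for each open $l$ in level $d$,
$$\mathbb P(\text{closing }l)\ge\frac{8P_0}{hd^2}\ge s^{-6}. \tag{4.3}$$

*Step 4: regularity persists.* A *failure* is a step that neither opens nor closes an index, or that produces an irregular state. Let $T=\lfloor e^{s/10}\rfloor$. We bound the probability that a first failure occurs within $T$ steps, distinguishing three causes.

First, by (4.2), a step of neither kind accounts for probability at most $Te^{-4D}$.

Second, some $n_d$ may become too large. Freeze the counts after the first failure, leaving them unchanged at a step of neither kind. If $n_d\ge h/(4d^2)$, then by (4.2) and (4.3) a closing in level $d$ is at least twice as likely as an opening there. In this case the expected increment of $2^{n_d}$ is nonpositive. Otherwise the increment is at most $2^{h/(4d^2)}$. By Markov's inequality, $n_d$ exceeds $h/(2d^2)$ by time $T$ with probability at most
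$$(T+1)\,2^{-h/(4d^2)}\le(T+1)\,2^{-s}.$$

Third, we may have $\alpha_l>1.5\alpha$. Each step multiplies $\alpha$ by at least $1-t^2$, so $l$ must have stayed open for more than $s^8/3$ steps. By (4.3) and a union bound over the opening times, this has probability at most $Te^{-s}$.

Since $4D\ge s/8-4$, the total
$$Te^{-4D}+D(T+1)2^{-s}+Te^{-s}$$
is below $1/2$.

*Step 5: the rate.* Call a *successful cycle* a run of $T$ steps without failure, followed by consecutive closings until no index is open. Closings preserve regularity. By (4.3), a successful cycle therefore has probability at least $P_1=\frac12s^{-6h}$. It ends at a multiple of $v$, so the argument restarts.

With probability at least $P_1^{\,k/T+1}$, there is thus no failure in the first $k$ steps. On this event at most $(k+h)/2$ of these steps are openings, so $\|e_k\|^2\ge\alpha^2\ge(1-t^2)^{k+h}$. Consequently,
$$\liminf_{k\to\infty}\big(\mathbb E\|e_k\|^2\big)^{1/k}\ge P_1^{1/T}(1-t^2)\ge1-t^2-\frac{\log(1/P_1)}T .$$
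The last term is exponentially small in $s$, and hence below $\mu/s$. The assertion follows from (4.1). ∎

**Remark 4.1.** This matrix has $\ell\le\lambda\le2s^{-2}$. By Theorem 3.5, samples of size two give the factor $1-(4/3-o(1))\mu$ on the same system. A larger sample can therefore be slower even when only iterations are counted.

## 5. Concluding remarks

Let $\delta_s$ be the supremum of the numbers $\delta$ such that PRKS with sample size $s$ has asymptotic mean-square factor at most $1-(1+\delta)\kappa^{-2}$ on every real system with $m\ge s$ unit rows. Theorems 3.7 and 4.2 give
$$\delta_s\ge\frac1{160s}\quad(s\ge2),\qquad\delta_s\le\frac{50}s\quad(s\text{ large}).$$
Sampling thus always improves on the Strohmer–Vershynin bound, and the best uniform guarantee is obtained at a bounded sample size. For the fully greedy method, Theorems 3.2, 3.4 and 4.1 give exact worst-case rates in the stated ranges.

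The constants $1/160$ and $50$ have not been optimized. The proof of Theorem 3.7 uses that the absolute value is linear away from zero, which fails over $\mathbb C$. For complex systems, Theorem 3.5 gives a gain of order $1/s$ when $\ell$ is bounded away from $1$. Whether a uniform gain holds without that restriction remains open.
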